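# The cost of not knowing a consumer's flexibility in demand response contracting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The demand response contract of Aïd, Possamaï and Touzi is built from the consumer's cost of reducing his volatility, which the producer is unlikely to know. We ask how much she loses when the costs of effort are private, in addition to the efforts being hidden. We keep their exponential utilities, constant marginal values and unbounded payments, over $n$ price events of duration $T$. We remove their technical bounds on efforts and allow public lotteries.

With finitely many types having generic costs, the loss never exceeds the Shannon entropy of the type distribution divided by the consumer's risk aversion $r$. As $T\to\infty$, in peak and off-peak periods alike, it converges to $1/r$ times the graph entropy of the dominance order between types. Menus of rebate contracts lose at least a multiple of $T^2$ as soon as one type dominates another.

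We then let the unknown be a common scale of the responsiveness costs, with a continuous positive density on a compact interval. Off-peak, provided some responsiveness effort is called for, the loss grows like $r^{-1}\log(nT^2)$ as $T$ or $n$ tends to infinity, and we identify the constant term. In peak periods it is $r^{-1}\log T+O(1)$, uniformly in $n$. The moral hazard distortion, which exists only in peak periods, thus halves the cost of private information over a long event and keeps it bounded over any number of events.

## 1 Introduction

A producer who buys demand response cares about the regularity of the response as well as its size. Aïd, Possamaï and Touzi (2022) [1] showed that she obtains both from a rebate contract with a charge on the quadratic variation of consumption. To write this contract she must know, for each usage of electricity, how costly the consumer finds it to be regular. These costs are the only parameters that the authors could not estimate from the Low Carbon London trial.

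The consumer knows them, and gains from overstating them. The contract reimburses his effort, and the meter shows the volatility he achieves but not what it costs him. A flexible consumer can reproduce exactly the law of a rigid consumer's load, so no amount of data separates the two. Over $n$ events of duration $T$, the reimbursement at stake is of order $nT^2$.

In this paper we determine how much of it the producer must give up, when she may offer any menu of contracts and payments are unbounded. For finitely many types with generic costs, the loss is at most the entropy of the type distribution divided by the consumer's risk aversion $r$. For long events it converges to a graph entropy, which only counts pairs of types where one finds every effort at least as cheap as the other. Since there are several usages, many pairs are not of this kind.

For a one-dimensional continuum of responsiveness costs, peak and off-peak periods behave differently. Off-peak, the loss grows like $r^{-1}\log(nT^2)$. In peak periods it is $r^{-1}\log T+O(1)$, whatever the number of events. The reason is that moral hazard leaves the consumer with more than his efficient share of risk. He then gives more weight than the producer to paths of high consumption, and she can use those paths to screen him.

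Our work belongs to the continuous-time contract theory of Holmström and Milgrom (1987) [11] and Cvitanić et al. (2018) [7]. Enforcing a variance target through a penalty is an idea of Chiusolo and Hubert (2024) [4] and Chiusolo et al. (2026) [5]. Adverse selection is combined with moral hazard in Sung (2005) [19] and Packham (2018) [17], who obtain linear menus for a risk-neutral principal. It is also treated by Cvitanić et al. (2013) [8] and Alonso Alvarez et al. (2026) [2], through constrained control problems. The latter compare dominated and non-dominated costs numerically for two types. Garrett and Pavan (2015) [10] study how risk aversion affects screening distortions over time. For adverse selection in demand response, we refer to Fahrioglu and Alvarado (2000) [9] and Astier and Léautier (2021) [3].

Our contracts use three known devices. Screening a risk-averse agent by exposing him to risk goes back to Matthews (1983) [15] and Maskin and Riley (1984) [14], the closest antecedents of our upper bounds. Rare large fines are due to Mirrlees (1999) [16], and periodic reviews are used in Radner (1985) [18]. Graph entropy was introduced by Körner (1973) [13]. We use its description by Csiszár et al. (1990) [6], applied to orders as in Kahn and Kim (1995) [12]. To our knowledge, the graph entropy limit and the contrast between peak and off-peak periods are new. The main difficulty in proving them is that a consumer who misreports may also change his hidden effort.

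Section 2 sets up the model, and Section 3 states the results. Section 4 discusses orders of magnitude, and Section 5 offers closing remarks. All proofs are in the Appendix.

## 2 The model

The producer (she) commits to a menu of contracts. The consumer (he) knows his costs, selects one contract, and then goes through $n$ price events. For $n=1$ and a single type, this is the linear model of [1] with two changes. We drop the bounds $A_{\max}$ and $\varepsilon$ that are placed there on efforts for technical reasons, and we allow lotteries.

### 2.1 The consumer

The events are laid end to end on $[0,nT]$, and integrals without limits are over this interval. The consumer chooses a reduction effort $a\ge0$ and a variance $v\in(0,\bar v]$, where $\bar v=\sum_{l=1}^d\sigma_l^2$ and $\sigma_l>0$ is the nominal volatility of usage $l$. They drive
$$dX_t=-a_t\,dt+\sqrt{v_t}\,dW_t .$$
Consumption starts each event at $X_0$ and follows the increments of $X$. If $\ell(t)$ is the time left in the current event, the total energy consumed is $D=nTX_0+\int\ell\,dX$.

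A type $i$ consists of $\mu_i>0$ and $\lambda_i\in(0,\infty)^d$. Efforts are spread over usages at least cost, so that the cost rate of [1] becomes
$$c_i(a,v)=\frac{a^2}{2\mu_i}+\frac12C_i(v),\qquad C_i(v)=\min\Big\{\sum_l\frac{\sigma_l^2}{\lambda_{il}}\Big(\frac1{b_l}-1\Big):\ b\in(0,1]^d,\ \sum_l\sigma_l^2b_l=v\Big\}.$$
The function $C_i$ is continuous and non-increasing, with $C_i(\bar v)=0$. By the Cauchy–Schwarz inequality, for all small $v$,
$$C_i(v)=\frac{s_i^2}{v}-\sum_l\frac{\sigma_l^2}{\lambda_{il}},\qquad s_i:=\sum_l\frac{\sigma_l^2}{\sqrt{\lambda_{il}}}. \tag{2.1}$$
For $q\geq 0$, the minimiser of $C_i(v)+qv$ is $V_i(q):=\sum_l\sigma_l^2\min\{1,(\lambda_{il}q)^{-1/2}\}$.

A *contract* specifies finitely many dates at which a uniform variable is publicly drawn, and a real payment $\xi$ which is a Borel function of $X$ and the draws. A *response* $\mathbb P$ is a filtered probability space satisfying the usual conditions and carrying:

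- a Brownian motion $W$;
- the draws, each known at its date and independent of the strict past;
- progressive efforts $(a,v)$, with $a$ bounded and $\int dt/v_t<\infty$ a.s.

The marginal value of energy is $\kappa$, and all types have the same reservation certainty equivalent $L_0$. Type $i$ minimises his *disutility*
$$u_i(\xi,\mathbb P)=\mathbb E^{\mathbb P}\big[e^{-r(\mathcal W_i-L_0)}\big],\qquad \mathcal W_i=\xi+\kappa D-\int c_i(a,v)\,dt ,$$
where $r>0$. He participates if he can make it at most $1$.

### 2.2 The producer

The producer has marginal generation cost $\theta$, volatility cost $h\ge0$ and risk aversion $p>0$. Her certainty equivalent is
$$J(\xi,\mathbb P)=-\frac1p\log\mathbb E^{\mathbb P}\big[e^{-p\mathcal W_{\rm P}}\big],\qquad \mathcal W_{\rm P}=-\xi-\theta D-\frac h2\langle X\rangle_{nT}.$$
She contracts individually with independent consumers whose types are in proportions $\pi$ on a set $\Theta$, and adds up the certainty equivalents.

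A *menu* is a family $(\xi_i,\mathbb P_i)_{i\in\Theta}$ such that $J_i:=J(\xi_i,\mathbb P_i)$ is measurable in $i$, and $u_i:=u_i(\xi_i,\mathbb P_i)$ satisfies
$$u_j\le1\quad\text{and}\quad u_j\le u_j(\xi_i,\mathbb P)\quad\text{for all } i,j\in\Theta \text{ and all responses }\mathbb P\text{ to }\xi_i. \tag{2.2}$$

### 2.3 Consumer's optimal response and the case of a known type

Let $\delta=\kappa-\theta$, which is negative in peak periods and positive off-peak. Set
$$k=\delta\ell,\qquad \alpha=\frac p{r+p},\qquad \rho=r\alpha,$$
$$q(t,z)=h+rz^2+p(z-k)^2=h+\rho k^2+(r+p)(z-\alpha k)^2,$$
and define
$$\Lambda_i(t)=\min_{z\in\mathbb R,\ v\in(0,\bar v]}\Big\{k\mu_iz^-+c_i(\mu_iz^-,v)+\frac12q(t,z)v\Big\},\qquad S_i=\delta nTX_0-L_0-\int\Lambda_i\,dt. \tag{2.3}$$
Fix a measurable minimiser $(z_i,v_i)$. It satisfies $v_i=V_i(q(t,z_i))$ and
$$z_i=\alpha k\ \text{ if }k\ge0,\qquad z_i=\frac{\mu_i+pv_i}{\mu_i+(r+p)v_i}\,k\ \text{ if }k<0. \tag{2.4}$$

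For deterministic $z$ and $\hat v\le\bar v$, with $z$ and $1/\hat v$ bounded, the *target contract* $(z,\hat v)$ of type $i$ pays
$$L_0-\kappa D+\int z\,dX+\frac r2\int z^2d\langle X\rangle+\frac12\int\Big[C_i(\hat v)-\mu_i(z^-)^2-\sup_{j\in\Theta}|C_j(v)-C_j(\hat v)|\Big]dt .$$
Here $v$ is read from $\langle X\rangle$, and the supremum is finite for the sets $\Theta$ considered below. Both $\langle X\rangle$ and $\int z\,dX$ have Borel versions valid under all responses. The response $a=\mu_iz^-$, $v=\hat v$ is called *obedient*.

**Proposition 2.1** (Consumer's best response). *Under the target contract $(z,\hat v)$ of type $i$, the least disutility of type $j$ is $e^{-\Delta_{ij}}$, where*
$$\Delta_{ij}=\frac r2\int\big[(\mu_j-\mu_i)(z^-)^2+(C_i-C_j)(\hat v)\big]dt .$$
*For $j=i$ it equals $1$ and is attained by obedience.*

**Proposition 2.2** (Known type). *Every menu satisfies $J_i\le S_i$. The target contract $(z_i,v_i)$, obeyed by type $i$, yields $S_i$.*

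The proofs are in Appendices A.1 and A.2. The value $S_i$ is the second-best value found in [1], so lotteries are useless when the type is known. We study the *cost of private information*
$$\mathcal I:=\inf_{\text{menus}}\int_\Theta(S_i-J_i)\,\pi(di)\ \ge 0 .$$

## 3 Main results

### 3.1 Finitely many types

We say that $j$ *dominates* $i$, and write $i\prec j$, if $j\neq i$, $\mu_j\ge\mu_i$ and $C_j\le C_i$ on $(0,\bar v]$. When the $s_i$ are distinct, this is a strict partial order, and $i\prec j$ implies $s_j<s_i$. Its graph entropy is
$$H_\prec(\pi)=\min\Big\{\sum_i\pi_i\log\frac1{x_i}:\ x_i>0,\ \sum_{i\in\mathcal C}x_i\le1\text{ for every chain }\mathcal C\Big\}.$$
It equals the Shannon entropy $H(\pi)=-\sum_i\pi_i\log\pi_i$ if the order is total, and $0$ if no two types are comparable.

**Proposition 3.1** (Entropy formula). *Let $\Theta$ be finite, with all $\pi_i>0$ and the $s_i$ pairwise distinct. Then:*

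(i) *for all $n$, $T$ and $\delta$, we have $\mathcal I\le H(\pi)/r$;*

(ii) *if $\delta\ne0$ and $n$ is fixed, then $\mathcal I\to H_\prec(\pi)/r$ as $T\to\infty$;*

(iii) *if $\delta\neq0$ and two types are comparable, there is $K$ such that, for large $T$, every menu with deterministic efforts has $\sum_i\pi_i(S_i-J_i)\ge T^2/K$.*

*These statements remain true if lotteries are forbidden.*

The proof is in Appendix A.3.

The rebate contracts of [1] induce deterministic efforts, so (iii) applies to any menu made of them. The menus behind (i) and (ii) differ from them only on rare events. With probability close to one, a consumer who reports $i$ receives the second-best contract of that type and a bonus $r^{-1}\log(1/x_i)$. Otherwise he is fined, and is either released from all effort or put through a *drill*, that is, a prescribed effort reimbursed at the cost he reported.

A drill deters any type who does not dominate $i$, if it is severe or long enough. A dominating type can only be deterred by the release, on which his cost advantage is worth nothing. Along a chain, the numbers $x_i$ must then share the unit of disutility allowed by the participation constraint. This is the constraint in the definition of $H_\prec$.

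With one usage and a known $\mu$, the order is total and the bound (i) is sharp. With two usages, a known $\mu$ and $\sigma=(1,1)$, the types $\lambda=(1,9)$ and $\lambda=(4,4)$ are not comparable. The first finds small reductions of variance cheaper, and the second finds deep ones cheaper. For this pair $\mathcal I\to0$.

### 3.2 A continuum of types

We now suppose that only the overall level of responsiveness costs is unknown. The *scale family* is
$$\Theta=[0,\bar\eta],\qquad \mu_\eta=\mu,\qquad \lambda_\eta=e^\eta\lambda,$$
where $\pi$ has a continuous positive density $f$. Put
$$H(f)=-\int_\Theta f\log f,\qquad N_\eta=\frac r2\int C_\eta(v_\eta)\,dt .$$
Thus $N_\eta/r$ is the second-best expenditure of type $\eta$ on responsiveness.

**Proposition 3.2** (Off-peak periods). *Consider the scale family with $\delta>0$. Let $T\to\infty$ with $n$ fixed, or let $n\to\infty$ with $T$ fixed and $N_\eta>0$ for all $\eta$. Then*
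$$r\,\mathcal I=H(f)+\int_\Theta f(\eta)\log N_\eta\,d\eta+o(1).$$
*Moreover, $N_\eta$ is proportional to $n$, and $N_\eta\sim\frac14r\sqrt\rho\,\delta s_\eta\,nT^2$ as $T\to\infty$.*

**Proposition 3.3** (Peak periods). *Consider the scale family with $\delta<0$. There is a constant $K$ such that*
$$|\,r\,\mathcal I-\log T\,|\le K\qquad\text{for all }n\ge1\text{ and }T\ge1 .$$

The proofs are in Appendices A.4 and A.5. No condition on the hazard rate of $f$ is needed.

### 3.3 Comparisons

In [1], hidden efforts cost nothing off-peak and are costly in peak periods. For hidden costs, Propositions 3.2 and 3.3 give the opposite ranking when the stakes are large.

To see why, weight probabilities by each party's marginal utility under the second-best contract. Off-peak, risk is shared efficiently and the two measures coincide. In peak periods, the drift of consumption under the consumer's measure exceeds its drift under the producer's by
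$$\gamma:=-\big(rz_\eta+p(z_\eta-k)\big)v_\eta=\frac{\mu rv_\eta|k|}{\mu+(r+p)v_\eta}=\mu|k|-\mu z_\eta^- . \tag{3.1}$$
This is exactly the gap between the first-best and second-best reduction efforts.

The producer can therefore set tests which are mostly passed under her measure and mostly failed under his. If failures put the contract at risk, an overstated cost is only worth something to him for a bounded time. He may instead pass by working harder, at a bounded cost per unit of time. This pays once he overstates his costs by a proportion of order $1/T$, which explains the remaining $\log T$.

## 4 Practical issue

In the calibration of [1], $1/r$ is about £1.75 and the producer gains about 6.2 pence per event. With eight equally likely types having distinct $s_i$, Proposition 3.1(i) bounds her loss by £3.65 per household for the whole programme. This is the gain from some sixty events. The bound is thus uninformative for one household event, and relevant for commitments over several years.

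Our menus rely on large fines of small probability, which a regulator may not accept for households. Restricting payments can only increase $\mathcal I$, so the lower bounds remain valid under limited liability. We make no such claim for the upper bounds.

## 5 Conclusion

When payments are unrestricted, private information about flexibility costs far less than menus of rebate contracts suggest. For finitely many generic types, its long-event cost is a graph entropy times the consumer's risk tolerance. For the scale family, the cost is at most logarithmic, and in peak periods it stays bounded as events accumulate. We have not identified the bounded term in Proposition 3.3, and we do not claim that the infimum defining $\mathcal I$ is attained.

## A Technical proofs

We write $\mathcal E$ for the stochastic exponential at time $nT$. The constant $K$ may change from line to line. It does not depend on $n$, on $T\ge1$, on the type or on the menu.

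By (2.4), $q(t,z_i)\le h+(r+p)k^2$. Together with (2.1), this gives the first two bounds below. The third follows by taking $z=k$ and $v=\bar v/(1+|k|)$ in (2.3):
$$\frac1{v_i}\le K(1+|k|),\qquad C_i(v_i)\le K(1+|k|),\qquad \Lambda_i+\frac{\mu_i}2(k^-)^2\le K(1+|k|). \tag{A.1}$$

### A.1 Proof of Proposition 2.1 (Consumer's best response)

For $a\ge0$ we have
$$za+\frac{a^2}{2\mu_j}+\frac{\mu_j}2(z^-)^2=\frac{(a-\mu_jz^-)^2}{2\mu_j}+z^+a .$$
Also, $C_j(v)$ plus the supremum in the contract is at least $C_j(\hat v)$. Hence, under any response,
$$e^{-r(\mathcal W_j-L_0)}\ \ge\ \mathcal E\Big(-r\int z\sqrt v\,dW\Big)\exp\Big(\frac r{2\mu_j}\int(a-\mu_jz^-)^2dt-\Delta_{ij}\Big), \tag{A.2}$$
with equality if $a=\mu_jz^-$ and $v=\hat v$. The stochastic exponential has mean one. ∎

The target contract $(0,\bar v)$ will be called *idle*. It has $\Delta_{ij}=0$ for all $j$.

### A.2 Proof of Proposition 2.2 (Known type)

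Under the target contract $(z_i,v_i)$ and obedience, substitution gives
$$e^{-p(\mathcal W_{\rm P}-S_i)}=\mathcal E\Big(p\int(z_i-k)\sqrt{v_i}\,dW\Big), \tag{A.3}$$
so that $J=S_i$.

For the upper bound, fix a menu and a type $i$, and work under $\mathbb P_i$. Set
$$A=e^{-r(\mathcal W_i-L_0)},\qquad \mathbb Q=\frac A{u_i}\,\mathbb P_i,\qquad x_i=e^{-r(S_i-J_i)},$$
$$G=ka+c_i(a,v)+\frac12(h+\rho k^2)v-\Lambda_i .$$
The loss of the menu is $r^{-1}\int_\Theta\log(1/x_i)\,\pi(di)$.

Since $\mathbb Q\sim\mathbb P_i$, Girsanov's theorem provides a progressive $Z$ such that $W^{\mathbb Q}=W+r\int_0^\cdot Z\sqrt v\,dt$ is a $\mathbb Q$-Brownian motion. For bounded progressive $\psi$, let $M^\psi=\mathcal E(\int\psi\,dW^{\mathbb Q})$ and $\mathbb Q^\psi=M^\psi\mathbb Q$.

**Lemma A.1.** (i) *If $a':=a-\psi\sqrt v\ge0$, then for every type $j$,*
$$u_j\le u_i\,\mathbb E^{\mathbb Q^\psi}\exp\Big(r\int\big[c_j(a',v)-c_i(a,v)+Z(a'-a)\big]dt\Big). \tag{A.4}$$

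(ii) *We have $a=\mu_iZ^-$ a.e.*

(iii) *With $G^\psi=G+\psi(Z-\alpha k)\sqrt v-\frac{\psi^2}{2(r+p)}$,*
$$x_i\le u_i\,\mathbb E^{\mathbb Q^\psi}\exp\Big(-r\int G^\psi dt\Big). \tag{A.5}$$

*Proof.* (i) Under $\mathcal E(\int\psi\,dW)\,\mathbb P_i$, the same process $X$ is driven by the efforts $(a',v)$. The density process is continuous, so each draw remains uniform and independent of the strict past. We thus obtain a response to $\xi_i$. Since $\mathcal E(\int\psi\,dW)=M^\psi\exp(r\int Z(a'-a)\,dt)$, inequality (A.4) follows from (2.2).

(ii) Take $j=i$ and an integer $m$. Let $a'=\mu_iZ^-$ on $\{|Z|\le m,\ v\ge1/m\}$, and $a'=a$ elsewhere. The corresponding $\psi$ is bounded. The integrand in (A.4) is non-positive, and negative wherever $a'\ne a$. Hence $a'=a$ a.e., and we let $m\to\infty$.

(iii) We may assume $x_i>0$. The variable $B=e^{-p(\mathcal W_{\rm P}-S_i)}$ has mean $x_i^{-p/r}$. As $\alpha r=(1-\alpha)p=\rho$, the payment cancels in
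$$A^\alpha B^{1-\alpha}=\mathcal E\Big(-\rho\int k\sqrt v\,dW\Big)\,e^{\rho\int G\,dt}.$$
Multiplying by $(M^\psi)^\alpha$ and completing the square gives
$$\Big(AM^\psi e^{-r\int G^\psi dt}\Big)^\alpha B^{1-\alpha}=\mathcal E\Big(\int(\alpha\psi-\rho k\sqrt v)\,dW\Big).$$
The right-hand side has mean one. Hölder's inequality yields $1\le\big(u_i\,\mathbb E^{\mathbb Q^\psi}e^{-r\int G^\psi dt}\big)^\alpha x_i^{-\alpha}$. ∎

We now choose $\psi$. If $\delta\ge0$, then $G\ge0$ and we take $\psi=0$. If $\delta<0$, let $\bar Z=-a/\mu_i=\min(Z,0)$ and
$$\psi=(r+p)(\bar Z-\alpha k)\sqrt v\ \mathbf 1_{\{G<T\}}. \tag{A.6}$$
This process is bounded. Moreover $\psi(Z-\bar Z)\ge0$, because $\psi\geq0$ where $Z>0$. On $\{G<T\}$ we therefore have
$$G^\psi\ge G+\frac12(r+p)(\bar Z-\alpha k)^2v=ka+c_i(a,v)+\frac12q(t,\bar Z)v-\Lambda_i\ge0 .$$
In both cases,
$$G^\psi\ge T\,\mathbf 1_{\{G\ge T\}}. \tag{A.7}$$
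By (A.5), $x_i\le u_i\le1$, so that $J_i\le S_i$. ∎

### A.3 Proof of Proposition 3.1 (Entropy formula)

The first lemma says that whatever efficiency is preserved in the contract of type $i$ can be exploited by a dominating type.

**Lemma A.2.** *Let $\delta\ne0$, and let $\Theta$ be as in Proposition 3.1 or be the scale family. There is $K_0$ with the following property. Suppose that $T\ge K_0$, that $i\prec j$, and that $\beta:=1-s_j^2/s_i^2\ge K_0/T$. Then, for every menu, there are a probability $\mathbb Q'$ and a variable $\tau\in[0,T/2]$, the latter a function of the efforts of type $i$, such that*
$$x_i\le u_i\,\mathbb E^{\mathbb Q'}e^{-rT(T/2-\tau)},\qquad u_j\le u_i\,\mathbb E^{\mathbb Q'}e^{-\beta T\tau/K}. \tag{A.8}$$
*Consequently,*
$$x_i+u_j\le u_i+e^{-\beta T^2/K}. \tag{A.9}$$

*Proof.* Take $\psi$ as just chosen and $\mathbb Q'=\mathbb Q^\psi$. Let $\tau$ be the Lebesgue measure of $\mathcal T=\{t\le T/2:G_t<T\}$. The first inequality follows from (A.5) and (A.7).

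By the definition of $G$ and (A.1), on $\mathcal T$ we have
$$\frac{(a-\mu_ik^-)^2}{2\mu_i}+\frac\rho2k^2v\ \le\ G+\Lambda_i+\frac{\mu_i}2(k^-)^2\ \le\ KT .$$
As $|k|\ge|\delta|T/2$ on $\mathcal T$, it follows that
$$v\le K/T,\qquad |a-\mu_ik^-|\le K\sqrt T,\qquad |\psi|\sqrt v\le K\qquad\text{on }\mathcal T .$$
If $\delta<0$ and $T$ is large, then $a\ge T/K$ on $\mathcal T$. Hence $Z=-a/\mu_i$ and $a-\psi\sqrt v\ge0$ there.

For either sign of $\delta$, we may thus apply (A.4) to $\psi\mathbf 1_{[0,T/2]}$. Outside $\mathcal T$, we have $a'=a$ and the integrand is non-positive by dominance. On $\mathcal T$, since $\mu_j\ge\mu_i$, it is at most
$$\frac{\psi^2v}{2\mu_i}-\frac12(C_i-C_j)(v).$$
For large $T$, we have $(C_i-C_j)(v)\ge\beta T/K$ on $\mathcal T$. This follows from (2.1) for finite $\Theta$, and from (2.1) and $C_j=(1-\beta)C_i$ for the scale family. As $\psi^2v\le K$ and $\beta T\ge K_0$, the integrand is at most $-\beta T/K$ on $\mathcal T$ if $K_0$ is large enough. Since $\tau$ is known at time $T/2$, this gives the second inequality in (A.8).

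Finally, one of $\tau$ and $T/2-\tau$ is at least $T/4$. Adding the two inequalities gives (A.9). ∎

The second lemma builds contracts.

**Lemma A.3.** *Let $\xi^0,\xi^1,\dots$ be finitely or countably many contracts, those with $m\geq1$ being target contracts. Suppose that each has an obedient response, with disutility $1$ for type $i$ and a finite value $J^m$ for the producer, and that the obedient efforts $a$ are uniformly bounded. Suppose that type $j$ has disutility at least $g^m(j)$ under any response to $\xi^m$. Let $w_m>0$ be summable weights, and let $\epsilon>0$. Then there is a contract under which:*

- *type $j$ has disutility at least $\sum_mw_mg^m(j)$ under any response;*
- *obedience gives type $i$ the disutility $\sum_mw_m$, and gives the producer at least $J^0-r^{-1}\log(1/w_0)-\epsilon$.*

*Proof.* At time $0$, draw $m$ with probability $P_m>0$, and pay $\xi^m+r^{-1}\log(P_m/w_m)$. The disutility in branch $m$ is multiplied by $w_m/P_m$, which gives the claims about the consumer. The producer's value satisfies
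$$e^{-pJ}=\sum_mP_m^{1+p/r}w_m^{-p/r}e^{-pJ^m}.$$
The term $m=0$ is at most $w_0^{-p/r}e^{-pJ^0}$. The sum of the others is as small as we wish if $P_1,P_2,\dots$ are small enough. ∎

*Upper bounds in (i) and (ii).* Let $\lhd$ denote the total order defined by $i\lhd j\iff s_j<s_i$ in case (i), and the order $\prec$ in case (ii). Let $y$ attain the minimum defining $H_\lhd(\pi)$. Let $U_i\le1$ be the largest sum of the $y_j$ over chains with least element $i$. Then $U_i\ge y_i$, and $U_j\le U_i-y_i$ whenever $i\lhd j$.

Fix $\epsilon\in(0,1)$. For each $j\ne i$ such that $i\lhd j$ fails, we choose a drill. This is a target contract of type $i$ with constant $(z,\hat v)$ and
$$e^{-\Delta_{ij}}\ge\frac{|\Theta|}{\epsilon y_i}.$$

- In case (i), $s_j>s_i$. By (2.1), we may take $z=0$ and $\hat v$ small, whatever $T$.
- In case (ii), if $\mu_j<\mu_i$, take $(-1,\bar v)$. Otherwise take $(0,\hat v)$ with $C_j(\hat v)>C_i(\hat v)$. Then $\Delta_{ij}$ is a negative multiple of $nT$, which suffices for large $T$.

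Define $\xi_i$ by Lemma A.3. Each drill has weight $\epsilon y_i/|\Theta|$. The idle contract has weight $U_i-y_i$, and is omitted if this is zero. The contract $\xi^0$ is the target contract $(z_i,v_i)$, with the weight $w_0\ge(1-\epsilon)y_i$ that brings the total to $U_i$.

By Proposition 2.1, obedience is optimal for type $i$ and gives $U_i$. A type $j$ with $i\lhd j$ gets at least $U_i-y_i\ge U_j$ from the idle branch. Any other type gets at least $1\geq U_j$ from his drill. So (2.2) holds, and
$$r\,\mathcal I\le H_\lhd(\pi)-\log(1-\epsilon)+r\epsilon .$$

*Lower bound in (ii).* Sum (A.9) over consecutive elements of a chain $\mathcal C$, and use $x_j\le u_j$ for its greatest element. This gives $\sum_{i\in\mathcal C}x_i\le1+|\Theta|e^{-T^2/K}$ for every menu. Hence $r\,\mathcal I\ge H_\prec(\pi)-|\Theta|e^{-T^2/K}$.

*Proof of (iii).* Let $i\prec j$. If efforts are deterministic, so is $\tau$. By (A.8), either $x_i\le e^{-T^2/K}$ or $x_j\le u_j\le e^{-T^2/K}$.

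*Removing the lotteries.* Only the upper bounds are concerned, and they use finitely many target contracts. Make all of them idle on a short interval $[0,t_0]$, with $t_0\le T/2$, and choose the drills twice as severe to compensate. The producer's additional loss tends to zero with $t_0$.

Cut the real line into consecutive intervals, numbered from the right, with masses $P_0,P_1,\dots$ under $\mathcal N(0,\bar vt_0)$. Select the branch whose interval contains $X_{t_0}-X_0$, or the last branch if $\langle X\rangle_{t_0}\ne\bar vt_0$. Obedience yields the probabilities $P_m$. Since $a\ge0$, any response selects a branch with index at least that given by $\sqrt{\bar v}\,W_{t_0}$. If the $P_m$ decrease fast enough, then $g^m(j)w_m/P_m$ increases with $m$ for every $j$. The conclusions of Lemma A.3 therefore still hold. ∎

### A.4 Proof of Proposition 3.2 (Off-peak periods)

In the scale family, $C_{\eta'}=(1-\beta)C_\eta$ with $\beta=1-e^{\eta-\eta'}\le\eta'-\eta$. The next lemma holds for either sign of $\delta$.

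**Lemma A.4.** *For every $\epsilon\in(0,1/3)$ there is $N(\epsilon)$, depending only on $\epsilon$ and $f$, with the following property. Suppose that each type $\eta$ has a contract $\xi^0_\eta$ and a number $\tilde N_\eta\ge N(\epsilon)$, both measurable in $\eta$, such that:*

- *obedience gives him disutility $1$, and gives the producer at least $S_\eta-\chi/r$;*
- *each type $\eta'\ge\eta$ has disutility at least $1-(\eta'-\eta)\tilde N_\eta$ under any response.*

*Then $r\,\mathcal I\le H(f)+\int_\Theta f\log\tilde N+\chi-\log(1-3\epsilon)$.*

*Proof.* Put $U_\eta=\epsilon+(1-\epsilon)\pi([\eta,\bar\eta])$ and $\epsilon'=\frac\epsilon4\min(1,\min f)$. Apply Lemma A.3 to:

- the contract $\xi_\eta^0$, with weight $w_0=(1-3\epsilon)f(\eta)/\tilde N_\eta$;
- for each $m\ge1$, the drill $(0,\hat v_m)$ with $\frac r2nT\,C_\eta(\hat v_m)=m$, with weight $\epsilon'm^{-3}$;
- the idle contract, with the weight that brings the total to $U_\eta$. This weight is positive if $N(\epsilon)$ is large.

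Obedience is optimal for type $\eta$ and gives $U_\eta\le 1$. A type $\eta'<\eta$ has $\beta<0$, and the drills give him the disutility $\sum_m\epsilon'm^{-3}e^{-\beta m}=\infty$. For a type $\eta'>\eta$, we use $e^{-\beta m}\ge1-\beta m$ and the positivity of disutilities. His disutility is at least
$$U_\eta-(1-3\epsilon)f(\eta)\min\{\eta'-\eta,\ 1/\tilde N_\eta\}-2\epsilon'(\eta'-\eta).$$
If $N(\epsilon)$ is large, uniform continuity and positivity of $f$ bound the second term by $(1-2\epsilon)\pi([\eta,\eta'])$. The third is at most $\epsilon\,\pi([\eta,\eta'])$. The whole expression is thus at least $U_{\eta'}$, and (2.2) holds. The producer's loss on type $\eta$ exceeds $(\chi+\log(1/w_0))/r$ by an arbitrarily small amount. ∎

For $y\ge0$, set
$$v^y=V_\eta\Big(\frac{h+\rho k^2}{1+y}\Big),\qquad N_\eta^y=\frac r2\int C_\eta(v^y)\,dt ,$$
so that $N^0_\eta=N_\eta$. The ratio $N^y_\eta/n$ does not depend on $n$ and is continuous in $(y,\eta)$. By (2.1), for fixed $y$ and uniformly in $\eta$,
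$$N_\eta^y=\frac{r\sqrt\rho\,\delta s_\eta}{4\sqrt{1+y}}\,nT^2+O(nT)\qquad\text{as }T\to\infty .$$
In both limits of the proposition, therefore, $\inf_\eta N_\eta\to\infty$. Also, for each $\epsilon>0$ there is $y>0$ such that eventually $N^y_\eta\ge(1-\epsilon)N_\eta$ for all $\eta$.

*Upper bound.* Under the target contract $(z_\eta,v_\eta)$, a type $\eta'\geq\eta$ has disutility at least $e^{-\beta N_\eta}\ge1-(\eta'-\eta)N_\eta$. Lemma A.4 applies with $\tilde N=N$ and $\chi=0$.

*Lower bound.* Fix a menu and a type $\eta$, and let $\Pi=\frac r2\int C_\eta(v)\,dt$ under his response. Inequality (A.4) with $\psi=0$ gives $u_{\eta'}\le u_\eta\,\mathbb E^{\mathbb Q}e^{-\beta\Pi}$. Hence $u$ is non-increasing. By Fatou's lemma, wherever it is differentiable,
$$-u'_\eta\ge u_\eta\,\mathbb E^{\mathbb Q}\,\Pi .$$

Since $v^y$ minimises $(1+y)C_\eta(v)+(h+\rho k^2)v$,
$$G+\frac y2C_\eta(v)\ \ge\ \frac12\big[(1+y)C_\eta(v^y)+(h+\rho k^2)v^y\big]-\Lambda_\eta\ \ge\ \frac y2C_\eta(v^y).$$
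Thus $r\int G\,dt+y\Pi\ge y(1-\epsilon)N_\eta$. Recall that $G\geq0$. Distinguishing whether $\Pi$ exceeds $(1-2\epsilon)N_\eta$, we get
$$e^{-r\int G\,dt}\le\frac{\Pi}{(1-2\epsilon)N_\eta}+e^{-y\epsilon N_\eta}.$$
Then (A.5) with $\psi=0$ gives, for almost every $\eta$,
$$N_\eta x_\eta\le\frac{-u_\eta'}{1-2\epsilon}+N_\eta e^{-y\epsilon N_\eta}.$$
As $0\le u\le1$, it follows that $\int_\Theta Nx\le(1-2\epsilon)^{-1}+o(1)$, uniformly over menus. By Jensen's inequality,
$$\int_\Theta f\log\frac1x\ \ge\ H(f)+\int_\Theta f\log N-\log\int_\Theta Nx . \tag{A.10}$$
It remains to let $\epsilon\to0$. ∎

### A.5 Proof of Proposition 3.3 (Peak periods)

*Lower bound.* Since $\mathcal I\ge0$, we may assume that $T$ is large. Consecutive types on a grid of spacing $2K_0/T$ have $\beta\ge K_0/T$. Summing (A.9) along any such grid in $\Theta$ gives
$$\sum x_\eta\le1+KTe^{-T/K}\le2 .$$
Integrating over the offset of the grid gives $\int_\Theta x\le4K_0/T$. Inequality (A.10), with $N$ replaced by $1$, yields $r\,\mathcal I\ge\log T-K$.

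*Upper bound.* We construct a contract satisfying the assumptions of Lemma A.4 with $\tilde N_\eta=KT$ and $\chi=K$.

**Step 1: the contract.** Let $t_m=m(m+1)/2$ and $I_m=[t_{m-1},t_m]$, a window of length $m$. Only windows with $t_m<nT$ are used. Let $a_\eta=\mu z_\eta^-$, take $\gamma$ from (3.1), and set
$$\Gamma_m=\int_{I_m}\gamma\,dt,\qquad Y_m=X_{t_m}-X_{t_{m-1}}+\int_{I_m}\big(a_\eta-p(z_\eta-k)v_\eta\big)dt .$$
By (A.1), $\gamma\ge\min(1,\ell)/K$. As $T\ge1$, we have $\ell\ge1/4$ on at least three quarters of any unit interval. Hence $\Gamma_m\ge m/K$.

The consumer starts under the target contract $(z_\eta,v_\eta)$ and is tested at each $t_m$ until he is released. He *passes* if $v=v_\eta$ a.e. on $I_m$ and $Y_m\le\Gamma_m/2$. If he fails, a lottery is drawn at $t_m$:

- with probability $1-\epsilon$, he is credited $r^{-1}\log(2(1-\epsilon))$ and continues;
- with probability $\epsilon$, he is credited $r^{-1}\log(2\epsilon)$ and is *released*, which means that the target is $(0,\bar v)$ from then on.

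Obedience means following the current target. Let $\varsigma$ be the release time, or $nT$ if there is none.

**Step 2: the producer.** Suppose that the consumer obeys. On paths without release, $e^{-p(\mathcal W_{\rm P}-S_\eta)}$ is at most the density in (A.3) times $2^{pF/r}$, where $F$ is the number of failures. Under this density the $Y_m$ are independent centred Gaussian variables with variance at most $\bar vm$. Test $m$ is therefore failed with probability at most $e^{-m/K}$, and these paths contribute at most
$$\prod_{m\ge1}\big(1+2^{p/r}e^{-m/K}\big)\le K$$
to the expectation.

There are finitely many release dates. Each contributes at most $(2\epsilon)^{p/r}$ times a finite number independent of $\epsilon$. For $\epsilon$ small enough, $J\ge S_\eta-K/r$.

**Step 3: the consumer.** Take a type $\eta'\ge\eta$ and any response. Each lottery multiplies his disutility by $1/(2\epsilon)$ or by $1/(2(1-\epsilon))$, a factor of conditional mean one. Let $\mathbb Q$ now have as density the product of these factors and $\mathcal E(-r\int_0^\varsigma z_\eta\sqrt v\,dW)$. Under $\mathbb Q$, each lottery releases him with conditional probability $1/2$, and
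$$W^{\mathbb Q}=W+r\int_0^{\cdot\wedge\varsigma}z_\eta\sqrt v\,dt$$
is a Brownian motion.

Put $R=\frac r{2\mu}\int_0^\varsigma(a-a_\eta)^2dt$. Inequality (A.2) holds path by path with the current target. By (A.1), his disutility is thus at least
$$\mathbb E^{\mathbb Q}e^{R-K\beta T\varsigma}\ \ge\ 1+\mathbb E^{\mathbb Q}R-K\beta T\,\mathbb E^{\mathbb Q}\varsigma . \tag{A.11}$$
For $\eta'=\eta$ and obedience, it equals $1$.

It remains to bound $\varsigma$. On a passed window, (3.1) gives
$$Y_m=\Gamma_m-\int_{I_m}(a-a_\eta)\,dt+\int_{I_m}\sqrt{v_\eta}\,dW^{\mathbb Q}\le\frac{\Gamma_m}2 .$$
Every tested window is therefore of one of three kinds.

1. *Failed.* Their number $F_1$ is dominated under $\mathbb Q$ by a geometric variable of parameter $1/2$.
2. *Lucky*, meaning $\int_{I_m}\sqrt{v_\eta}\,dW^{\mathbb Q}\le-\Gamma_m/4$. This has $\mathbb Q$-probability at most $e^{-m/K}$, so their number $F_2$ satisfies $\mathbb E^{\mathbb Q}F_2^2\le K$.
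3. *Costly*, meaning $\int_{I_m}(a-a_\eta)\,dt\ge\Gamma_m/4$. By the Cauchy–Schwarz inequality, such a window adds at least $m/K$ to $R$. The indices are distinct, so their number $F_3$ satisfies $F_3^2\le KR$.

Since $t_m\le m^2$, we have $\varsigma\le(1+F_1+F_2+F_3)^2$. Hence $\mathbb E^{\mathbb Q}\varsigma\le K(1+\mathbb E^{\mathbb Q}R)$. By (A.11), the disutility is at least
$$(1-K\beta T)(1+\mathbb E^{\mathbb Q}R).$$
It is also positive, so in all cases it is at least $1-K\beta T\ge1-(\eta'-\eta)KT$.

Enlarging $K$ so that $KT\ge N(1/4)$, Lemma A.4 gives $r\,\mathcal I\le\log T+K$. ∎

## References

[1] R. Aïd, D. Possamaï and N. Touzi. Optimal electricity demand response contracting with responsiveness incentives. *Mathematics of Operations Research*, 2022. arXiv:1810.09063.

[2] G. Alonso Alvarez, I. Ekren and L. Huang. Principal-agent problems with adverse selection: a stochastic target problem formulation. arXiv:2605.01080, 2026.

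[3] N. Astier and T.-O. Léautier. Demand response: smart market designs for smart consumers. *The Energy Journal* 42, 2021.

[4] A. Chiusolo and E. Hubert. A new approach to principal-agent problems with volatility control. arXiv:2407.09471, 2024.

[5] A. Chiusolo, E. Hubert, D. Possamaï and N. Touzi. Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039, 2026.

[6] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10, 1990.

[7] J. Cvitanić, D. Possamaï and N. Touzi. Dynamic programming approach to principal-agent problems. *Finance and Stochastics* 22, 2018.

[8] J. Cvitanić, X. Wan and H. Yang. Dynamics of contract design with screening. *Management Science* 59, 2013.

[9] M. Fahrioglu and F. Alvarado. Designing incentive compatible contracts for effective demand management. *IEEE Transactions on Power Systems* 15, 2000.

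[10] D. Garrett and A. Pavan. Dynamic managerial compensation: a variational approach. *Journal of Economic Theory* 159, 2015.

[11] B. Holmström and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. *Econometrica* 55, 1987.

[12] J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences* 51, 1995.

[13] J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. *Transactions of the Sixth Prague Conference on Information Theory*, 1973.

[14] E. Maskin and J. Riley. Optimal auctions with risk averse buyers. *Econometrica* 52, 1984.

[15] S. Matthews. Selling to risk averse buyers with unobservable tastes. *Journal of Economic Theory* 30, 1983.

[16] J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies* 66, 1999.

[17] N. Packham. Optimal contracts under competition when uncertainty from adverse selection and moral hazard are present. arXiv:1801.04080, 2018.

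[18] R. Radner. Repeated principal-agent games with discounting. *Econometrica* 53, 1985.

[19] J. Sung. Optimal contracts under adverse selection and moral hazard: a continuous-time approach. *Review of Financial Studies* 18, 2005.
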